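# The Price of Inventory Carry-Over in Joint Pricing and Replenishment with Dependent, Nonstationary Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm prices and replenishes a storable product for $T$ periods, backlogs shortages, and learns from observed demand. Demand need not be additive or multiplicative, stationary, or independent over time. We require it to be exogenous and bounded, with conditional mean bounded away from zero. Regret is the loss per period against the best fixed price and base-stock level. We determine the minimax regret, up to logarithmic factors, in two settings.

When expected profit is jointly concave in price and stock, the rate is an explicit function of the lower tail of demand. It is $T^{-1/2}$ if demand has a positive floor, $T^{-(2\kappa+2)/(4\kappa+5)}$ if demand falls below $x$ with conditional probability at most $x^\kappa$, and $T^{-2/5}$ if the tail is unrestricted. One policy attains all these rates without knowing the tail. With a menu of $n\le T$ prices and no concavity, the rate is $\sqrt{n/T}+T^{-1/3}$.

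The lower bounds assume a backlog cost below the lowest price and sufficiently wide ranges for stock and demand. If leftovers could be discarded, $T^{-1/2}$ and $\sqrt{n/T}$ would be attainable up to logarithms. Carry-over therefore changes the exponent of the regret.

**Keywords:** dynamic pricing, inventory control, demand learning, non-perishable products, dependent demand, minimax regret.

## 1 Introduction

A firm that tests a low price must stock for the demand it expects at that price. If the demand does not come, the stock is still there when the firm wants to test a high price. This link between periods distinguishes learning to sell a storable product from a bandit problem.

Chen, Chao and Ahn (2019) identify the effect of this link on learning as a central difficulty. They show that it does not affect their regret bound of $O(T^{-1/2})$. Their method holds each price for longer and longer intervals, so that excess stock has time to clear. This works because their demand errors are i.i.d. If the market itself moves, a comparison of two long intervals confounds the change in price with the change in the market. The firm must then vary its price often, and its inventory cannot always follow.

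We determine how much this costs. We keep their inventory system, remove independence and stationarity, and allow the unstructured dependence on price that they propose in their conclusion. The table gives the regret per period up to logarithmic factors. Demand is exogenous and bounded, with conditional mean bounded away from zero, and the benchmark is the best fixed price and base-stock level. The middle column is tight for the systems described in Assumption 3.

| Setting | With carry-over | Attainable without it |
|---|---|---|
| Concave profit, demand at least 1 | $T^{-1/2}$ | $T^{-1/2}$ |
| Concave profit, $\mathbb P(D_t<x\mid\text{past})\le x^\kappa$ | $T^{-(2\kappa+2)/(4\kappa+5)}$ | $T^{-1/2}$ |
| Concave profit, unrestricted lower tail | $T^{-2/5}$ | $T^{-1/2}$ |
| Menu of $2\le n\le T$ prices, any profit | $\sqrt{n/T}+T^{-1/3}$ | $\sqrt{n/T}$ |

**Positioning of this paper.** With i.i.d. errors, later work covers lost sales and censoring (Chen, Chao and Shi 2021; Chen, Wang and Zhou 2024) and fixed ordering costs (Chen, Simchi-Levi, Wang and Zhou 2022). Keskin, Li and Song (2022) treat perishable goods in a changing environment. Zhang, Wang and Luo (2026) allow adversarial inventory levels that the seller does not control.

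Without a pricing decision, Hihat et al. (2023) obtain $O(T^{-1/2})$ regret with carry-over for non-i.i.d. demand, under a nondegeneracy condition that our assumptions imply. Amiri, Sinclair and Udenio (2026) likewise find that carry-over does not worsen the rate for piecewise stationary demand with zero lead time. The slower rates in the table thus require both pricing and carry-over. We know of no earlier separation of this kind.

**Challenges and contributions.**

(1) *Carry-over is not a switching fee.* The firm can wait until its shelf is empty and then change price without any excess stock. Lower bounds for bandits with switching costs therefore do not apply directly. We show that the cost comes from adverse timing. Strong sales permit a price increase, but they can also signal that the low price will do well in the next period. Our construction turns this effect into a loss that is quadratic in the price change.

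(2) *Waiting biases the experiment.* A firm that delays only its price increases spends too long at low prices. Our policy delays moves in both directions by the same rule, and makes the two directions equally likely given its current position. By concavity, the delay then loses nothing. Only the curvature of the price path has to be absorbed by uncertain demand. This matches the quadratic loss in (1).

**Approaches to designing the algorithms.** We use exponential weights with importance sampling (Auer et al. 2002) and the one-dimensional smoothing kernel of Bubeck, Eldan and Lee (2021). Our treatment of delayed updates follows Cesa-Bianchi, Gentile and Mansour (2019). The queueing recursion for excess stock appears in Huh and Rusmevichientong (2009), and Hihat et al. (2023) postpone updates until they are feasible. The bound for menus has the same form as that of Koren, Livni and Mansour (2017) for bandits with movement costs. Our lower bounds hide the best price behind the multi-scale random walk of Dekel et al. (2014).

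**Organization of this paper.** Section 2 gives the model and the algorithms. Section 3 states the theorems, and Section 4 derives them from a series of propositions. Section 5 concludes. Appendices A and B prove the propositions.

## 2 Problem Formulation and Learning Algorithms

In period $t$ the firm has inventory $x_t$, with $x_1=0$. It chooses a price $p_t\in\mathcal P$ and a stock level $y_t\in\mathcal Y=[y^l,y^h]$, subject to the carry-over constraint $y_t\ge x_t$. The set $\mathcal P$ is an interval or a finite menu, with extreme points $0\le p^l<p^h$, and $0\le y^l<y^h$. Put $P=p^h-p^l$ and $Y=y^h-y^l$.

The firm observes the demand $D_t=D_t(p_t)$ and carries $x_{t+1}=y_t-D_t$ forward. It earns $g(p_t,y_t,D_t)$, where
$$g(p,y,d)=pd-h(y-d)^+-b(d-y)^+,\qquad h,b>0.$$
The demand curve is
$$D_t(p)=\lambda_t(p,\epsilon_0,\epsilon_1,\dots,\epsilon_t).$$
The shocks $\epsilon_t$ are independent and take values in arbitrary spaces. Their laws and the measurable functions $\lambda_t$ are unknown. This form allows trends, seasons, serial dependence and arbitrary deterministic sequences of curves. Demand is exogenous in that past decisions do not affect it. A policy may use past observations and its own randomization, which is independent of the shocks.

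Let $\mathbb E_t$ and $\mathbb P_t$ integrate over $\epsilon_t$ alone, and put $G_t(p,y)=\mathbb E_t\,g(p,y,D_t(p))$.

**Performance metric.** Every fixed pair $(p,y)$ can be implemented in all periods. The regret of a policy $\pi$ is
$$R(\pi,T)=\frac1T\left(\sup_{(p,y)\in\mathcal P\times\mathcal Y}\mathbb E\sum_{t=1}^TG_t(p,y)-\mathbb E\sum_{t=1}^TG_t(p_t,y_t)\right).$$
For i.i.d. demand this is the regret of Chen, Chao and Ahn (2019).

**Learning algorithms.** The firm knows $T\ge2$, an upper bound $\bar d$ on demand, and a lower bound $\underline d>0$ on its conditional mean. Both algorithms choose a target $\hat y_t$ and set $y_t=\max\{\hat y_t,x_t\}$. Let $\bar g$ bound $|g|$, and define the loss $f=(\bar g-g)/(2\bar g)\in[0,1]$.

The first algorithm is for an interval of prices. It works on the grid $\mathcal Z$ of $(T+1)^2$ points that divides each side of $\mathcal P\times\mathcal Y$ into $T$ equal parts.

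**Sweep-and-Wait Algorithm (SWA)**

**Initialization.** Set $J=\lceil(2\bar d/\underline d)\log T\rceil$ and $M=M_0=\lceil\max\{2,8Y/\underline d\}\rceil$. Start an epoch.

**Starting an epoch.** Renumber the periods from 1. Set $I=2MJ$ and $\eta=1/(32\sqrt{IT})$. Stage $k$ consists of periods $(k-1)I+1,\dots,kI$. Define
$$u_i=\left(\frac{i(2M-i)}{M^2}\right)^2\ (0\le i\le 2M),\qquad \bar u_1=u_1,\qquad \bar u_i=\frac{u_{i-2}+u_i}{2}\ (2\le i\le2M).$$
For every $k\ge-1$, draw a fresh *seed* with four independent components: a fair bit $\xi_k$, a uniform period $\tau_k$ of stage $k$, and $A_k,V_k$ uniform on $(0,1]$.

If $k\ge 0$, $\xi_k=1$ and $\xi_{k-1}=0$, schedule a *sweep* with parameters $(A_k,V_k)$ in periods $\tau_k,\dots,\tau_k+I-1$. Sweeps are disjoint. Each is divided into $2M$ *holds* of $J$ periods. Periods $t\le0$ are fictitious and have demand $\bar d$.

**Main procedure.** Repeat the following for stages $k=1,2,\dots$ until the horizon ends.

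**Step 1. Testing the speed.** If the sum of $(8Y/M^2-D_t)^+$ over stages $1,\dots,k-3$ exceeds $\sqrt{MT}$, double $M$ and start a new epoch.

**Step 2. Updating the weights.** Define the probability vector
$$w_k(z)\propto\exp\Big(-\eta\sum_{j=1}^{k-3}\hat L_j(z)\Big),\qquad z\in\mathcal Z,$$
and let $\mu_k$ be its mean. List $\mathcal Z$ in a fixed order of nondecreasing stock, and let $Q_k:(0,1]\to\mathcal Z$ be the quantile function of $w_k$ in this order.

**Step 3. Setting prices and targets.** Outside sweeps, put $U_t=0$ and $(p_t,\hat y_t)=\mu_k$. Otherwise, let $t$ be the $j$th period of hold $i$ in a sweep with parameters $(A,V)$. The firm *waits* if $j<J$ and $D_{t-j},\dots,D_{t-1}$ are all below $\underline d/2$. Set
$$U_t=\begin{cases}A\bar u_i&\text{if it waits},\\ Au_i&\text{otherwise},\end{cases}\qquad (p_t,\hat y_t)=\mu_k+U_t\big(Q_k(V)-\mu_k\big).$$

**Step 4. Estimating losses.** Let $\beta(z)$ be the price coordinate of $z-\mu_k$. Define
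$$\phi_z(x)=\begin{cases}\mathbf 1\{0<x/\beta(z)\le1\}/|\beta(z)|&\text{if }\beta(z)\ne0,\\ \mathbf 1\{x=0\}&\text{if }\beta(z)=0,\end{cases}\qquad \bar\phi=\sum_zw_k(z)\phi_z.$$
In a period that ends a hold $i$, put $X=A\beta(Q_k(V))$. Put $A_z=X/\beta(z)$, or $A_z=A$ when $\beta(z)=0$. Summing over such periods in stage $k$, set
$$\hat L_k(z)=4J\sum_t\frac{\phi_z(X)}{\bar\phi(X)}\,f\big(\mu_k+A_zu_i(z-\mu_k),D_t\big).\tag{1}$$
Terms with $\phi_z(X)=0$ are zero. In every other term, the point at which $f$ is evaluated has price $p_t$.

The second algorithm is for a menu of $n$ prices. Here $\mathcal Z=\mathcal P\times\{y^l+iY/T:0\le i\le T\}$.

**Sort-and-Rotate Algorithm (SRA)**

**Initialization.** Use stages of $I=\lceil T^{1/3}\rceil$ periods, and set $\eta=\sqrt{\log|\mathcal Z|/(T(I+n))}$.

**Step 1. Setting prices and targets for stage $k$.** Draw $I$ independent pairs from $w_k\propto\exp(-\eta\sum_{j<k}\hat L_j)$. Sort them by increasing stock, apply a uniformly random cyclic shift, and use them in the resulting order.

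**Step 2. Estimating losses.** With $w_k(p)$ the marginal weight of price $p$, set
$$\hat L_k(p,y)=\sum_{t\in\text{stage }k}\frac{\mathbf 1\{p_t=p\}\,f(p,y,D_t)}{w_k(p)}.$$

**Algorithm overview.** SRA lowers its target at most twice per stage, yet its decision in each period has distribution $w_k$.

SWA travels from $\mu_k$ toward a sampled pair and back. It takes steps of order $1/M$ just after a demand large enough to absorb them, except on a rare event. Its other steps, apart from weight updates, have order $1/M^2$. Slowing the sweeps raises the learning cost to about $\sqrt{M/T}$ per period. The choice of $M$ balances this cost against the chance of a demand below $1/M^2$.

## 3 Main Results

Let $H:(0,\infty)\to[0,1]$ be nondecreasing, with units of demand chosen so that $H(1)=1$. The next two assumptions are required for all periods, prices and values of the earlier shocks.

**Assumption 1.**

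(i) $0\le D_t(p)\le\bar d$ and $\mathbb E_tD_t(p)\ge\underline d$.

(ii) $\mathbb P_t\{D_t(p)<x\}\le H(x)$ for all $x>0$.

**Assumption 2.** $\mathcal P$ is an interval, and $G_t$ is jointly concave on $\mathcal P\times\mathcal Y$.

Assumption 1(ii) is vacuous when $H\equiv1$. Joint concavity is the classical condition of Federgruen and Heching (1999). It holds, for example, when $D_t(p)$ is affine in $p$ with a random intercept and a random nonpositive slope. It differs from the concavity in mean demand assumed by Chen, Chao and Ahn (2019), so Theorem 1 does not contain their result.

The lower bounds use the following condition on the system. The upper bounds do not need it.

**Assumption 3.** $b<p^l$, $y^l\ge1$, $Y\ge2$, $\underline d\le1/2$ and $\bar d\ge\bar d_0$. Here $\bar d_0$ is a sufficiently large constant that depends only on $h,b,p^l,p^h,y^l,y^h$.

Throughout, $K$ and $c$ are positive constants that depend only on these six parameters and on $\underline d,\bar d$. Define
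$$\delta_T=\inf\{\delta\in(0,1]:\delta^{5/4}H(\delta)\ge T^{-1/2}\},\qquad r_T=T^{-1/2}\delta_T^{-1/4}.\tag{2}$$
Note that $T^{-2/5}\le\delta_T\le1$.

**Theorem 1 (Concave Profit).** *Let $\mathcal P$ be an interval. For every $H$ and every $T\ge2$:*

*(a) Under Assumptions 1 and 2, $R(\mathrm{SWA},T)\le K\,r_T(\log T)^{3/2}$.*

*(b) Under Assumption 3, every policy $\pi$ has $R(\pi,T)\ge c\,r_T(\log T)^{-3/2}$ on some demand process that satisfies Assumptions 1 and 2. All realized demand curves of this process are nonincreasing in price.*

SWA does not use $H$, while part (b) also covers policies that know it. The choices $H(x)=\mathbf 1\{x\ge1\}$, $H(x)=\min\{1,x^\kappa\}$ and $H\equiv1$ give the first three rows of the table.

**Theorem 2 (Price Menus).** *Let $\mathcal P$ have $n$ prices, with $2\le n\le T$.*

*(a) Under Assumption 1(i), $R(\mathrm{SRA},T)\le K\big(\sqrt{n/T}+T^{-1/3}\big)\sqrt{\log T}$.*

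*(b) Under Assumption 3 and for $T\ge K$, every policy $\pi$ has*
$$R(\pi,T)\ge c\big(\sqrt{n/T}+T^{-1/3}/\log T\big)$$
*on some demand process with $1\le D_t(p)\le\bar d$.*

**Theorem 3 (No Carry-Over).** *Remove the constraint $y_t\ge x_t$, and let Assumption 1(i) hold. Under Assumption 2, some policy has regret at most $KT^{-1/2}(\log T)^{3/2}$. For a menu of $n\le T$ prices, some policy has regret at most $K\sqrt{n\log T/T}$.*

Thus, up to logarithms, carry-over raises the worst-case total loss from $\sqrt T$ to $T^{2/3}$ with only two prices, even when demand has a positive floor. Concavity over an interval of prices removes the increase if there is such a floor. With no restriction on the lower tail, it lowers the total loss only to $T^{3/5}$.

## 4 Main Steps of the Proofs

Write $\hat f_t(p,y)=f(p,y,D_t(p))$, $f_t=\mathbb E_t\hat f_t$ and $\langle w,F\rangle=\sum_zw(z)F(z)$. Let $\hat R$ be the regret computed with the targets $\hat y_t$ in place of $y_t$. Define
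$$\mathrm{drop}_t=(\hat y_t-\hat y_{t+1}-D_t/2)^+\quad(t<T),\qquad \mathrm{drop}_T=0.$$

**Lemma 1.** *Under Assumption 1(i), $TR\le T\hat R+K\sum_t\mathbb E\,\mathrm{drop}_t$.*

### 4.1 Proof of Theorem 1(a)

An epoch is ended by Step 1 only if $8YT/M^2>\sqrt{MT}$. Hence $M\le KT^{1/5}$ in every epoch. We may therefore assume $I\le T$, since the theorem is trivial for bounded $T$.

Fix an epoch and condition on the history before it. Let $\mathcal H_k$ be generated by this history, all demand shocks including future ones, and the seeds of index at most $k-3$. Let $U=Au_i$, where $A$ is uniform on $(0,1]$ and $i$ is independently uniform on $\{1,\dots,2M\}$. For $t$ in stage $k$, put
$$\Phi_t(z)=\mathbb E_U f_t\big(\mu_k+U(z-\mu_k)\big).$$
The first proposition shows that waiting does no harm. The other two bound the terms in Lemma 1.

**Proposition 1.** *If stage $k$ is run and contains $t$, then $\mathbb E[f_t(p_t,\hat y_t)\mid\mathcal H_k]\le\langle w_k,\Phi_t\rangle$.*

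**Proposition 2.** *For every $z\in\mathcal Z$,*
$$\mathbb E\sum_{t\in\text{epoch}}\big(f_t(p_t,\hat y_t)-f_t(z)\big)\le K\sqrt{IT}\log T.$$
*This also holds if Step 1 is omitted.*

**Proposition 3.** $\ \mathbb E\sum_{t\in\text{epoch}}\mathrm{drop}_t\le K\sqrt{IT}$.

For any $z^*\in\mathcal P\times\mathcal Y$, some grid point has the form $z=(1-1/T)z^*+z'/T$ with $z'\in\mathcal P\times\mathcal Y$. Convexity gives $f_t(z)\le f_t(z^*)+1/T$. Since $I\le KM\log T$, Lemma 1 and Propositions 2 and 3 yield
$$TR\le K+K(\log T)^{3/2}\sum_{M\in\{M_0,2M_0,4M_0,\dots\}}\sqrt{MT}\;\mathbb P\{\text{epoch }M\text{ starts}\}.\tag{3}$$

Put $a_M=8Y/M^2$, and let $M_*$ be the first value of $M$ with $a_M<\delta_T$. Then $M_*\le K\delta_T^{-1/2}$, so the terms with $M\le M_*$ sum to at most $KTr_T$.

For $a_{M_*}\le\delta<\delta_T$, definition (2) gives $a_{M_*}H(a_{M_*})\le\delta H(\delta)<T^{-1/2}\delta^{-1/4}$. Letting $\delta\uparrow\delta_T$ shows that $a_{M_*}H(a_{M_*})\le r_T$. Also, $\mathbb E(a_M-D_t)^+\le a_MH(a_M)$. For $M\ge M_*$, Markov's inequality therefore gives
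$$\mathbb P\{\text{epoch }2M\text{ starts}\}\le\frac{Ta_MH(a_M)}{\sqrt{MT}}\le\frac{Tr_T(M_*/M)^2}{\sqrt{MT}}.$$
The remaining terms of (3) thus also sum to at most $KTr_T$. ∎

### 4.2 Proofs of Theorem 2(a) and Theorem 3

**Proposition 4.** *With any stage length $I\le T$, SRA satisfies*
$$T\hat R\le K\sqrt{T(I+n)\log|\mathcal Z|},\qquad \sum_t\mathrm{drop}_t\le4YT/I.$$

Theorem 2(a) follows from Lemma 1 with $I=\lceil T^{1/3}\rceil$. Without the carry-over constraint, the firm can take $y_t=\hat y_t$, so that $R=\hat R$. Theorem 3 then follows from Proposition 2 with a single epoch and $M=M_0$, and from Proposition 4 with $I=1$. ∎

### 4.3 Proofs of the Lower Bounds

**The demand process.** Index prices by $v=(p^h-p)/P\in[0,1]$, so that a large $v$ is a low price. Put
$$m(v)=y^l+Yv,\qquad q=\frac h{2(h+b)},\qquad c_0=\frac{\min\{h,b\}}2,$$
$$\rho=\min\Big\{\frac{c_0}4,\frac1{17}\Big\},\qquad \alpha_0=\min\Big\{\frac b{4(h+b)},\frac P{2p^h}\Big\},\qquad \nu=\lfloor\log_2T\rfloor+1.$$
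The process has parameters $\alpha\in(0,\alpha_0]$, $\delta\in(0,1]$, $\theta\in(0,1]$ and $\gamma\in\{0,1\}$, and a hidden sign $\chi\in\{+1,-1\}$.

Let $t^-$ be $t$ with its lowest nonzero binary digit set to zero. The shock $\epsilon_0$ is the random walk of Dekel et al. (2014): $W_0=0$, and the differences $W_t-W_{t^-}$ are independent $N(0,(3\nu)^{-2})$. Let $\bar W_t$ be the projection of $W_t$ onto $[-1,1]$.

For $t\ge1$, the shock $\epsilon_t$ has four independent components:

- a uniform sign $S_t$, with the convention $S_0=0$;
- a uniform variable $\zeta_t$ on $[0,1]$;
- a Bernoulli variable $B_t$ with mean $q$;
- a cap $C_t\in\mathcal Y\cup\{\infty\}$, with $\mathbb P\{C_t>x\}=e^{-\alpha(x-y^l)/Y}$ for $x\in\mathcal Y$.

Period $t$ is *busy* at $v$ if
$$\zeta_t\le e^{-2\alpha}\big[e^{\alpha v}+S_t(e^{\alpha v}-1)\big],\tag{4}$$
and *slow* otherwise. The right side lies in $[0,1]$, because $2e^\alpha-1\le e^{2\alpha}$. Demand is
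$$D_t(p)=\begin{cases}\delta&\text{if slow},\\ \min\{C_t,m(v)\}&\text{if busy and }B_t=0,\\ \min\{C_t,\Lambda_t(v)\}&\text{if busy and }B_t=1,\end{cases}$$
where $\Lambda_t(v)\ge y^h$ is the size of a bulk order.

**Proposition 5.** *Under Assumption 3, $\Lambda_t(v)$ can be chosen as a function of $v$, $S_{t-1}$ and $\bar W_t+\chi\theta v$, the same function for both signs $\chi$, with the following properties.*

*(i) Every realized demand curve is nonincreasing in price and bounded by $\bar d_0$.*

*(ii) $\mathbb E_tD_t(p)\ge1/2$, and a period is slow with conditional probability at most $2\alpha$.*

*(iii) For a constant $K_0$ and a convex function $\ell$ with $\ell(0)=0$ and $\ell(s)\ge c_0|s|$,*
$$G_t(p,y)=K_0+\bar W_t+(\chi\theta+\rho S_{t-1})v-\gamma v(1-v)-\ell\big(y-m(v)\big).\tag{5}$$

Fix a policy, and let $v_t$ index its prices. Write $R_\chi$ and $\mathbb E_\chi$ for its regret and for expectation under $\chi$. Put $\Delta_t=v_{t+1}-v_t$ and
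$$\Sigma_1^\chi=\mathbb E_\chi\sum_{t<T}|\Delta_t|,\qquad \Sigma_2^\chi=\mathbb E_\chi\sum_{t<T}\Delta_t^2,\qquad N_+=\mathbb E_+\sum_t(1-v_t),\qquad N_-=\mathbb E_-\sum_tv_t.$$
The next two propositions say that moving the price is costly, and that the firm must move it to learn $\chi$.

**Proposition 6.** *If $\gamma=0$, then*
$$TR_\chi\ge\theta N_\chi+\rho\alpha\big(\Sigma_2^\chi/4-1-2\delta T\big).\tag{6}$$
*If $\gamma=\delta=1$, then*
$$TR_\chi\ge\theta N_\chi+\rho\alpha\big(\Sigma_1^\chi/4-1\big).\tag{7}$$

**Proposition 7.** *If $\theta^2\nu^3(2+\Sigma_1^+)\le1/144$, then $\max\{N_+,N_-\}\ge T/4$.*

**Proof of Theorem 1(b).** Let $c_1=\min\{\alpha_0,1/30\}$, and take
$$\gamma=0,\qquad\delta=\min\{1,2\delta_T\},\qquad\alpha=c_1\nu^{-3/2}T^{-1/2}\delta^{-5/4},\qquad\theta=16\rho\alpha\delta.$$
By (2), $\delta^{5/4}H(\delta)\ge T^{-1/2}$, so $\alpha\le c_1H(\delta)$. In particular, $\alpha\le\alpha_0$ and $2\alpha\le H(\delta)$. Demand is at least 1 in busy periods, so Proposition 5 gives Assumptions 1 and 2. Note also that $\delta T\ge1$.

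If $\Sigma_2^+\ge16\delta T$, then (6) gives $R_+\ge\rho\alpha\delta$.

Otherwise, the Cauchy–Schwarz inequality gives $2+\Sigma_1^+\le6T\sqrt\delta$. Since $\theta\le\alpha\delta$,
$$\theta^2\nu^3(2+\Sigma_1^+)\le6c_1^2<1/144.$$
By Proposition 7 and (6), some $\chi$ has $R_\chi\ge\theta/4-3\rho\alpha\delta=\rho\alpha\delta$.

In both cases the regret under one of the two signs is at least $\rho\alpha\delta\ge\rho c_1\nu^{-3/2}r_T/2$. ∎

**Proof of Theorem 2(b).** Take $\gamma=\delta=1$, $\alpha=\alpha_0$ and $\theta=T^{-1/3}/\nu$. Then demand is always at least 1. If $2+\Sigma_1^+>T^{2/3}/(144\nu)$, then (7) gives $TR_+\ge cT^{2/3}/\nu$ for large $T$. Otherwise, Proposition 7 and (7) give $TR_\chi\ge T^{2/3}/(4\nu)-1$ for some $\chi$.

For the other term we use Theorem 5.1 of Auer et al. (2002). It implies that every $n$-armed bandit policy has expected total regret at least $\frac1{20}\min\{\sqrt{nT},T\}$, against the best fixed arm, on some array of rewards $X_t(p)\in[0,1]$. Take
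$$D_t(p)=\frac{p^hy^h+X_t(p)}{p-b}.$$
This lies between $y^h$ and $\bar d_0$ when $\bar d_0$ is large enough. The profit is $p^hy^h+X_t(p)+by$, and the observed demand reveals only $X_t(p_t)$. Hence $R\ge\frac1{20}\sqrt{n/T}$ on some such process. The larger of the two lower bounds is at least half their sum. ∎

## 5 Conclusion

Once demand can move over time, a firm must change its price often to learn, and storable inventory makes those changes costly. Against the best fixed policy, and up to logarithms, we have found the cost for finite menus and for jointly concave profit. In the concave case it is determined by the lower tail of demand.

Several questions remain. Our concave hard instances have an expected profit that is nearly flat along a line, so they do not settle the rate under strong concavity. Our algorithms use uncensored demand to evaluate other stock levels at the same price. Finally, we have not considered benchmarks that change their decisions over time.

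## Appendix A: Proofs for the Upper Bounds

We use the standard inequality for exponential weights. If $\hat L_k\ge0$ and $\tilde w_k\propto\exp(-\eta\sum_{j<k}\hat L_j)$, then for every $z$,
$$\sum_k\big(\langle\tilde w_k,\hat L_k\rangle-\hat L_k(z)\big)\le\frac{\log|\mathcal Z|}\eta+\frac\eta2\sum_k\langle\tilde w_k,\hat L_k^2\rangle.\tag{8}$$
It follows by applying $e^{-x}\le1-x+x^2/2$ to the ratios of successive normalizing constants.

**Proof of Lemma 1.** The excess $o_t=y_t-\hat y_t$ lies in $[0,Y]$ and satisfies $o_1=0$. Moreover,
$$o_{t+1}=(o_t+\hat y_t-\hat y_{t+1}-D_t)^+\le(o_t-D_t/2)^++\mathrm{drop}_t.$$
We have $\min\{o_t,D_t/2\}\ge o_tD_t/\max\{2Y,\bar d\}$. Hence $\mathbb E(o_t-D_t/2)^+\le(1-c)\mathbb Eo_t$, with $c=\underline d/\max\{2Y,\bar d\}$. Summing gives $c\sum_t\mathbb Eo_t\le\sum_t\mathbb E\,\mathrm{drop}_t$. An excess $o_t$ lowers profit by at most $ho_t$. ∎

**Two facts about SWA.**

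*(F1)* The weights $w_1,\dots,w_k$, and the event that stage $k$ is run, are determined by stages $1,\dots,k-3$. They are therefore $\mathcal H_k$-measurable, and they do not depend on the shocks of stage $k$. All statements about stage $k$ below are made on the event that it is run. We set $\hat L_k=0$ for other stages and for $k\le0$.

*(F2)* Fix $t$ in stage $k$, and let $E_{ij}$ be the event that $t$ is the $j$th period of hold $i$ of a sweep. These $I$ events are disjoint and depend only on seeds $k-2$, $k-1$ and $k$. Each requires a sweep to start in one specified period, so each has probability $1/(4I)$ given $\mathcal H_k$. Given $\mathcal H_k$ and $E_{ij}$, the parameters $A$ and $V$ of that sweep are independent and uniform.

**Proof of Proposition 1.** Condition on $\mathcal H_k$. This fixes $f_t$, the relevant weights, and all demand curves. For $2\le i\le2M$, define the reflected index $i'=2M+2-i$. The symmetry $u_i=u_{2M-i}$ gives
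$$u_{i'-1}=u_{i-1},\qquad\bar u_{i'}=\bar u_i=(u_i+u_{i'})/2.\tag{9}$$

Fix $j<J$ and $(A,V)$, and consider $E_{ij}$. Period $t-j$ ends hold $i-1$, so its level is $U_{t-j}=Au_{i-1}$. The level in each later period is $A\bar u_i$ for as long as the firm waits. By (9), these levels are the same on $E_{i'j}$. So are the prices and the demands that decide whether the waiting continues. The firm therefore waits in period $t$ on $E_{ij}$ if and only if it does so on $E_{i'j}$.

The function $F(u)=f_t(\mu_k+Au(Q_k(V)-\mu_k))$ is convex. If the firm waits, the losses on the two events add up to
$$2F(\bar u_i)\le F(u_i)+F(u_{i'}).$$
If it does not wait, they add up to exactly $F(u_i)+F(u_{i'})$. When $i=1$ or $j=J$, the loss is always $F(u_i)$.

The events $E_{ij}$ are equally likely and have total probability $1/4$. Averaging gives
$$\mathbb E[f_t(p_t,\hat y_t)\mid\mathcal H_k]\le\tfrac34f_t(\mu_k)+\tfrac14\langle w_k,\Phi_t\rangle.$$
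Since $w_k$ has mean $\mu_k$, Jensen's inequality gives
$$f_t(\mu_k)\le\langle w_k,\Phi_t\rangle,\tag{10}$$
and the claim follows. ∎

**Proof of Proposition 2.**

*Reduction to $\Phi_t$.* At least $M$ indices have $|i-M|\le M/2$, and $u_i\ge9/16$ for each of them. Thus $\bar U=\mathbb EU\ge1/8$. By convexity and (10),
$$\Phi_t(z)\le(1-\bar U)\langle w_k,\Phi_t\rangle+\bar Uf_t(z).$$
Equivalently,
$$\bar U\big(\langle w_k,\Phi_t\rangle-f_t(z)\big)\le\langle w_k,\Phi_t\rangle-\Phi_t(z).\tag{11}$$

*Mean of the estimator.* Take densities with respect to Lebesgue measure plus a unit mass at zero. Then $\phi_z$ is the density of $A\beta(z)$. Given $\mathcal H_k$ and $E_{iJ}$, the variable $X$ has density $\bar\phi$. When $\beta(z)\neq0$, a change of density shows that the summand in (1) has conditional mean
$$\mathbb E_A\hat f_t\big(\mu_k+Au_i(z-\mu_k)\big).$$
The same holds when $\beta(z)=0$, because the event $\{X=0\}$ is independent of $A$.

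Multiply by $4J\cdot\frac1{4I}=\frac1{2M}$ and sum over $i$. By (F1), integrating over $\epsilon_t$ then replaces $\hat f_t$ by $f_t$. We obtain
$$\mathbb E\sum_k\big(\langle w_k,\hat L_k\rangle-\hat L_k(z)\big)=\mathbb E\sum_k\sum_{t\in\text{stage }k}\big(\langle w_k,\Phi_t\rangle-\Phi_t(z)\big).\tag{12}$$

*Size of the estimator.* Periods that end holds are at least $J$ apart, so (1) has at most $2M$ terms. On every sample path,
$$\langle w_k,\hat L_k\rangle\le8JM=4I.\tag{13}$$
At most one grid price has $|\beta(z)|<P/(2T)$. For every other grid price, $\phi_z(x)\le1/\max\{|x|,P/(2T)\}$, and $\phi_z$ vanishes at zero and outside $[-P,P]$. Hence
$$\int\frac{\sum_zw_k(z)\phi_z^2}{\bar\phi}\le\int\max_z\phi_z\le3+2\log2T.$$
Each period ends a hold with probability $1/(4J)$. The Cauchy–Schwarz inequality now gives
$$\mathbb E[\langle w_k,\hat L_k^2\rangle\mid\mathcal H_k]\le2M\cdot I\cdot\frac{(4J)^2}{4J}(3+2\log2T)\le KI^2\log T.\tag{14}$$

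*The delay.* Let $\tilde w_k$ be as in (8), so that $w_k=\tilde w_{k-2}$. Note that $\eta I\le1/32$. We claim that, pointwise,
$$\tilde w_{k+1}\le e^{8\eta I}\tilde w_k.\tag{15}$$
This is trivial for $k\le0$. If it holds before $k$, then $\tilde w_k\le e^{16\eta I}w_k\le2w_k$. By (13), $\langle\tilde w_k,\hat L_k\rangle\le8I$. Jensen's inequality gives $\langle\tilde w_k,e^{-\eta\hat L_k}\rangle\ge e^{-8\eta I}$, which proves (15).

We also have $\tilde w_k\ge w_ke^{-\eta(\hat L_{k-2}+\hat L_{k-1})}$. By (15), $w_k\le2w_j$ for $j=k-2,k-1$. Using $2xy\le x^2+y^2$,
$$\langle w_k-\tilde w_k,\hat L_k\rangle\le\eta\big\langle w_k,(\hat L_{k-2}+\hat L_{k-1})\hat L_k\big\rangle\le\eta\sum_{j=k-2}^k\langle w_j,\hat L_j^2\rangle.$$
Combining this with (8),
$$\sum_k\big(\langle w_k,\hat L_k\rangle-\hat L_k(z)\big)\le\frac{\log|\mathcal Z|}\eta+4\eta\sum_k\langle w_k,\hat L_k^2\rangle.$$
There are at most $2T/I$ stages, so by (14) the right side has mean at most $K\sqrt{IT}\log T$. Proposition 1, (11) and (12) complete the proof. Step 1 entered only through (F1), which remains true without it. ∎

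**Proof of Proposition 3.** We have $u_i=(1-x^2)^2$ at $x=i/M-1$. On $[-1,1]$, the first two derivatives of this polynomial are bounded in absolute value by 2 and 8. Also $u_1\le4/M^2$. Hence
$$|u_i-u_{i-1}|\le2/M,\qquad|u_i-\bar u_i|\le2/M,\qquad|\bar u_i-u_{i-1}|\le4/M^2.$$

The level is zero just before a sweep and in its last period. For consecutive periods of the epoch, it follows that
$$\hat y_t-\hat y_{t+1}\le Y|U_{t+1}-U_t|+\sigma_t.$$
Here $\sigma_t=0$ unless $t$ ends a stage $k$, in which case
$$\sigma_t=|\mu_k^y-\mu_{k+1}^y|+|Q_k^y(V)-Q_{k+1}^y(V)|.$$
The superscript denotes the stock coordinate. The parameter $V$ belongs to the sweep containing $t+1$, and the second term is absent if there is no such sweep.

By (15), the total variation distance between $w_k$ and $w_{k+1}$ is at most $16\eta I$. The $L^1$ distance between two quantile functions equals that between the distribution functions. By (F2) for stage $k+1$, each term of $\sigma_t$ thus has mean at most $16Y\eta I$. Therefore $\mathbb E\sum_t\sigma_t\le32Y\eta T=Y\sqrt{T/I}$.

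Any change from $U_t$ to $U_{t+1}$ falls into one of three cases.

1. The firm begins to wait. The change is at most $4/M^2$.
2. The firm has observed $D_t\ge\underline d/2$. The change is at most $2/M$, and $2Y/M\le\underline d/4\le D_t/2$.
3. Period $t+1$ ends a hold, and the preceding $J$ demands were all below $\underline d/2$.

Assumption 1(i) gives $\mathbb P_t\{D_t\ge\underline d/2\}\ge\underline d/(2\bar d)$. By the choice of $J$, the third case has probability at most $1/T$ in each period. We conclude that
$$\mathrm{drop}_t\le\tfrac12(8Y/M^2-D_t)^++Y\mathbf 1\{\text{third case}\}+\sigma_t.$$
Step 1 ensures that the sum of $(8Y/M^2-D_t)^+$ over the epoch is at most $\sqrt{MT}+6YI$. The last period of the epoch adds a drop of at most $Y$. Since $M\le I\le T$, the expected total is at most $K\sqrt{IT}$. ∎

**Proof of Proposition 4.** Condition on all shocks and on the randomization before stage $k$. Because of the cyclic shift, the pair used in any given period is a uniformly chosen member of the sample. It therefore has distribution $w_k$, and $\hat L_k(z)$ has conditional mean $\sum_{t\in\text{stage }k}\hat f_t(z)$.

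The number $n_p$ of sampled pairs with price $p$ is binomial with parameters $I$ and $w_k(p)$. Hence
$$\mathbb E\langle w_k,\hat L_k^2\rangle\le\sum_p\frac{\mathbb En_p^2}{w_k(p)}\le I^2+nI.$$
Both statements also hold for an incomplete last stage. Inequality (8) now gives the bound on $T\hat R$, because rounding the benchmark's stock to the grid costs at most $Y\max\{h,b\}$ in total.

The target falls at most once within a stage and once at its end. There are at most $2T/I$ stages. ∎

## Appendix B: Proofs for the Lower Bounds

**Proof of Proposition 5.** By (4), a period is busy at $v$ with probability $e^{\alpha(v-2)}\ge1-2\alpha\ge1/2$. Busy demand is at least $y^l\ge1$. This proves (ii).

Suppose that $\Lambda_t(v)\ge y^h$ depends only on earlier shocks. For $y\in[y^l,y^h)$ and $s=y-m(v)$,
$$\mathbb P_t\{D_t(p)>y\}=e^{-2\alpha-\alpha s/Y}\big(q+(1-q)\mathbf 1\{s<0\}\big)=:\bar F(s).$$
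This is a nonincreasing function of $s$ alone. Since
$$g(p,y,d)=(p-b)d+(h+b)\min\{d,y\}-hy,$$
we obtain $G_t(p,y)=G_t(p,m(v))-\ell(s)$, where
$$\ell(s)=\int_0^s\big(h-(h+b)\bar F(x)\big)\,dx.$$
The function $\ell$ is convex. Its derivative is at least $h-(h+b)q=h/2$ for $s>0$. It is at most $h-(h+b)(1-2\alpha)\le-b/2$ for $s<0$. Hence $\ell(s)\ge c_0|s|$.

Demand depends on $\Lambda_t(v)$ only when the period is busy, $B_t=1$ and $C_t=\infty$. Therefore
$$G_t(p,m(v))=\Gamma(v)+\Theta(v)\Lambda_t(v),\qquad\Theta(v)=(p-b)\,q\,e^{\alpha(v-3)}.$$
Here $\Gamma$ is deterministic. It is a polynomial in $v$, $\delta$, $e^{\alpha(v-2)}$, $\mathbb E\min\{C_t,m(v)\}$ and $\mathbb E[C_t;C_t<\infty]$. It is thus bounded and Lipschitz in $v$, uniformly in $\alpha$ and $\delta$. Define
$$\Lambda_t(v)=\frac{K_0+\bar W_t+\chi\theta v+\rho S_{t-1}v-\gamma v(1-v)-\Gamma(v)}{\Theta(v)}.\tag{16}$$

The function $\Theta$ is bounded above and away from zero, and
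$$(\log\Theta)'=\alpha-\frac P{p-b}\le-\frac P{2p^h}.$$
The numerator of (16), less $K_0$, is uniformly bounded and Lipschitz. So a sufficiently large $K_0$ makes $\Lambda_t$ increasing in $v$ and at least $y^h$. This choice gives (5), and $\Lambda_t$ is then bounded by a constant $\bar d_0$.

Finally, the right side of (4) is nondecreasing in $v$ for both values of $S_t$, and $\delta\le y^l$. Every realized demand curve is therefore nondecreasing in $v$, that is, nonincreasing in price. ∎

**Proof of Proposition 6.** Put $s_t=y_t-m(v_t)$ and $\omega_t=v_t(1-v_t)$, and write $\mathbb E$ for $\mathbb E_\chi$. Compare the policy with the fixed pair that has $v=1$ if $\chi=+1$, $v=0$ if $\chi=-1$, and stock $m(v)$. By (5),
$$TR_\chi\ge\theta N_\chi+\gamma\,\mathbb E\sum_t\omega_t+c_0\,\mathbb E\sum_t|s_t|-\rho\,\mathbb E\sum_{t<T}S_tv_{t+1}.\tag{17}$$
Since $v_t$ is independent of $S_t$, we have $\mathbb E[S_tv_{t+1}]=\mathbb E[S_t\Delta_t]$.

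Condition on the policy's randomization, the shocks before $t$, the variables $B_t$ and $C_t$, and whether period $t$ is busy at $v_t$. This information determines $D_t$, and hence $\Delta_t$. By (4), the conditional mean of $S_t$ in a busy period is
$$\psi(v_t)=1-e^{-\alpha v_t}.$$
In a slow period it lies in $[-1,0]$. Writing $\Delta_t^-=\max\{-\Delta_t,0\}$, we get
$$\mathbb E[S_t\Delta_t]\le\mathbb E[\psi(v_t)\Delta_t]+2\,\mathbb E[\Delta_t^-;\ t\text{ slow}].$$

Let $\Psi(v)=\int_0^v\psi$. On $[0,1]$ we have $0\le\Psi\le\alpha$ and $\Psi''\ge\alpha/2$. Hence
$$\psi(v_t)\Delta_t\le\Psi(v_{t+1})-\Psi(v_t)-\alpha\Delta_t^2/4.$$
Summing over $t$ gives
$$\mathbb E\sum_{t<T}S_tv_{t+1}\le\alpha-\frac\alpha4\Sigma_2^\chi+2\sum_{t<T}\mathbb E[\Delta_t^-;\ t\text{ slow}].\tag{18}$$

We now use the carry-over constraint. After a slow period, $y_{t+1}\ge y_t-\delta$. Since $Y\ge2$,
$$2\Delta_t^-\le\delta+|s_t|+|s_{t+1}|.\tag{19}$$
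The last term of (18) is thus at most $2\alpha\delta T+2\,\mathbb E\sum_t|s_t|$. Substituting into (17) and using $\rho\le c_0/4$ proves (6).

Next let $\gamma=\delta=1$. The function $|x|-x^2$ is 1-Lipschitz on $[-1,1]$ and vanishes at $-1$, $0$ and $1$. The distance from $v_t$ to $\{0,1\}$ is at most $2\omega_t$. Therefore
$$|\Delta_t|\le\Delta_t^2+2(\omega_t+\omega_{t+1}).\tag{20}$$
Multiplying (19) by $\Delta_t^-\le1$ and applying (20) shows that, after a slow period,
$$\Delta_t^-\le|s_t|+|s_{t+1}|+4(\omega_t+\omega_{t+1}).$$
Inequality (20) also gives $\Sigma_2^\chi\ge\Sigma_1^\chi-4\,\mathbb E\sum_t\omega_t$. The right side of (18) is then at most
$$\alpha-\frac\alpha4\Sigma_1^\chi+4\,\mathbb E\sum_t|s_t|+17\,\mathbb E\sum_t\omega_t.$$
By the choice of $\rho$, (17) yields (7). ∎

**Proof of Proposition 7.** Consider an auxiliary model in which $W_t$ replaces $\bar W_t$ in (16) and demand is projected onto $[0,\bar d]$. Each $W_t$ is a sum of at most $\nu$ Gaussian increments, so
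$$\mathbb P\Big\{\max_t|W_t|>1\Big\}\le2Te^{-9\nu/2}\le2T^{-5}.$$
Off this event, the policy makes the same decisions in both models. Its expected total movement in the auxiliary model under $\chi=+1$ is therefore at most $\Sigma_1^++1$.

In the auxiliary model, condition on the policy's randomization and on $\epsilon_1,\dots,\epsilon_T$. Then $v_t$ is a function of $O_1,\dots,O_{t-1}$, where $O_t=W_t+\chi\theta v_t$. This function is the same for both signs. Put $O_0=v_0=0$. Given the earlier values, $O_t$ is Gaussian with mean $O_{t^-}+\chi\theta(v_t-v_{t^-})$ and variance $(3\nu)^{-2}$. By the chain rule, the Kullback–Leibler divergence between the two signs is
$$18\nu^2\theta^2\,\mathbb E_+^{\mathrm{aux}}\sum_t(v_t-v_{t^-})^2.$$

The intervals $(t^-,t]$ have at most $\nu$ different lengths, and intervals of the same length are disjoint. Hence
$$\sum_t(v_t-v_{t^-})^2\le\sum_t|v_t-v_{t^-}|\le\nu\Big(1+\sum_{t<T}|\Delta_t|\Big).$$
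The divergence is thus at most $18\nu^3\theta^2(2+\Sigma_1^+)\le1/8$.

By Pinsker's inequality, the two laws of $(v_1,\dots,v_T)$ are within total variation distance $1/4$ in the auxiliary model. They are within $1/4+4T^{-5}\le1/2$ in the original model. Consequently,
$$N_++N_-=\sum_t\big(1-\mathbb E_+v_t+\mathbb E_-v_t\big)\ge T/2.\qquad∎$$
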